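# Testing Computability by Wide OBDDs Is Nearly as Hard as Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of $n$ Boolean variables that is computable by an *Ordered Binary Decision Diagram* (OBDD) of width $w$ can be learned, and hence tested, with $\tilde O(nw/\epsilon)$ queries. Ron and Tsur showed that for width 2 and a given order of the variables, testing is exponentially cheaper than learning. The lower bounds known for larger widths are linear in $n$ and do not grow with $w$.

We show that for wide OBDDs the advantage over learning all but disappears: testing requires $\tilde\Omega(nw/\epsilon)$ queries, whether or not the order is given. This holds for $\epsilon\le 1/64$, once $w$ exceeds a fixed polynomial in $\log(n/\epsilon)$ and $n$ exceeds a fixed multiple of $\log(w/\epsilon)$.

We then consider testers that accept width $w$ but need only reject functions that are far from a larger width $W$. For a given order, constant $\epsilon\le 1/4$, and $n^4\le w\le W\le 2^{n/3}$, we show that the query complexity is $\tilde\Theta(nw/\log^2 W)$. In this range, even an exponentially coarse approximation of the width leaves the dependence on $w$ essentially linear.

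## 1 Introduction

A property testing algorithm [16, 9] for a class of functions is given query access to a function $f$. It should accept if $f$ is in the class, and reject if $f$ differs from every member of the class on more than an $\epsilon$ fraction of the inputs. One way to do so is to learn $f$ and check the result [9]. The first question to ask about a class is therefore whether it can be tested with substantially fewer queries than it takes to learn it.

Ron and Tsur [15] studied this question for a class defined by a bound on space. A width-$w$ OBDD reads its $n$ input bits once, in order, and keeps one of $w$ states between bits. Such a function may depend significantly on all its variables. Still, for $w=2$ and a given order, Ron and Tsur gave a tester with $\tilde O(\log (n)/\epsilon)$ queries, whereas learning requires $\Omega(n)$. They also showed that $\Omega(n)$ queries are needed when the order is not given. For a given order, Goldreich [8] proved a lower bound of $\Omega(\sqrt n)$ for width 4, and Brody, Matulef and Wu [3] proved a lower bound of $\Omega(n)$ for every fixed $w\ge4$.

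These results concern a constant number of memory bits. Logarithmic space already corresponds to polynomial width, and then the width may account for most of the learning cost $\tilde O(nw/\epsilon)$. There is reason to hope that a tester can avoid much of this cost. By the birthday paradox, among $O(\sqrt w)$ random prefixes two are likely to reach the same state. Thus $\tilde O(\sqrt w)$ queries tell a width-$w$ OBDD from a random function. In this work we determine how much can actually be saved.

### 1.1 Our Results

Let $L=\lceil\log(64nw/\epsilon)\rceil$. In our results, a tilde hides factors polynomial in $L$. Both lower bounds apply to adaptive algorithms with two-sided error, and assume that $w$ exceeds an absolute constant.

**Testing the width.** If $\epsilon\le1/64$, $w\ge L^5$ and $n\ge 2L$, then testing computability by a width-$w$ OBDD requires
$$\Omega\left(\frac{nw}{\epsilon L^5}\right)$$
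queries, with or without a given order (Theorem 4.1). Testing by learning is thus optimal in all three parameters at once, up to logarithmic factors.

**Approximating the width.** Suppose that the tester need only reject functions that are $1/4$-far from width $W$, where $W\ge w$ and $\log W\le\min\{n/3,w^{1/3}\}$. It must still perform
$$\Omega\left(\frac{nw}{\log w\cdot\log^2W}\right)$$
queries (Theorem 4.2). For $W=w$ and $n\ge3\log w$ this is $\Omega(nw/\log^3w)$, with no loss in $n$. The negative instances are also far from all circuits of size $W$. Hence the same bound applies to every class that contains the width-$w$ OBDDs and whose members have circuits of size $W$.

**A matching algorithm.** For a given order and every $W\ge w$, we distinguish width $w$ from being $\epsilon$-far from width $W$ using
$$\tilde O\left(\frac{nw}{\epsilon\log^2W}+\frac{n^3}{\epsilon^2}\right)$$
queries (Theorem 3.1). For constant $\epsilon\le1/4$ and $n^4\le w\le W\le2^{n/3}$, the complexity is therefore $\tilde\Theta(nw/\log^2W)$. It decreases from $\tilde\Theta(nw)$ at $W=w$ to $\tilde\Theta(w/n)$ at $W=2^{n/3}$.

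We do not determine the exact logarithmic factors, nor the full tradeoff when $w<n^4$.

### 1.2 Techniques

#### 1.2.1 The Upper Bound

In a width-$w$ OBDD, a typical prefix reaches a state of probability $\Omega(1/w)$. Checking this for one prefix takes about $w$ samples. However, if we hold $R$ typical prefixes that reach *different* states, then about $w/R$ samples should hit one of these states. The algorithm obtains such prefixes by re-randomizing an interval of variables, and rejects if they are missed too often.

The main step shows that a function far from width $W$ has many intervals where this check fails, for $R$ roughly $\log W$. Informally, such a function must accumulate $R$ bits of state without forgetting them. This makes each check cheaper by a factor of $R$, and also makes a suitable interval $R$ times easier to find. We prove it by a random process that compresses prefixes while keeping them uniformly distributed.

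#### 1.2.2 The Lower Bounds

Because of the birthday paradox, the negative instances cannot be random functions. We construct two random diagrams whose collision statistics agree at every level. One has width at most $w$. In the other, a few heavy states account for all collisions, and most of the truth table consists of independent random bits.

We then take the exclusive-or of many such diagrams on disjoint blocks. The difficulty is that each query passes through all blocks. In the first lower bound we protect each block by random passwords, which yields a factor of nearly $n/\epsilon$. This fails for large $W$, since one password then reveals too much. In the second lower bound we use a dimension count to reduce to linear queries of small total rank on one block. We simulate these while exposing few edges of any given level.

### 1.3 Additional related work

Matching moments in order to hide the support size of a distribution is a known method; see Raskhodnikova, Ron, Shpilka and Smith [14], Valiant and Valiant [17], and Wu and Yang [18]. Claim 4.1 is a variant in which almost all the mass of one distribution never collides, and we prove it in full. Counting the states of a *single* level resembles support testing in the huge object model of Goldreich and Ron [10], studied further by Adar, Fischer and Levi [1]. As in [10], we compare objects on random coordinates. Dividing the queries among scales is an idea of Levin [11].

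Sums of local gadgets were used for OBDD lower bounds in [8, 3], the latter through the communication method of [2]. Our dimension count is in the spirit of the non-adaptive lower bound in [15]. Our simulation of linear queries adapts the idea of stifling, due to Chattopadhyay, Mande, Sanyal and Sherif [6], which has randomized versions in [13, 5].

The testers for concise representations in [7, 4] rely on closeness to a function of few variables, which is not available here. Newman [12] tests whether a string is accepted by a known branching program, which is a different problem.

### 1.4 Organization

Section 2 contains definitions and the tester that follows from learning. Section 3 presents the algorithm. Section 4, which can be read independently of Section 3, proves the lower bounds.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Logarithms are to base 2, and $(i,j]$ denotes $\{i+1,\dots,j\}$. Circuits have arbitrary gates of fan-in at most two.

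**Definition 2.1** *A function $f:\{0,1\}^n\to\{0,1\}$ is* $\epsilon$-far *from a class $\mathcal C$ if $\Pr_x[f(x)\ne g(x)]>\epsilon$ for all $g\in\mathcal C$, where $x$ is uniform. For $\mathcal C\subseteq\mathcal C'$, an* $\epsilon$-tester for $(\mathcal C,\mathcal C')$ *queries $f$, accepts if $f\in\mathcal C$, and rejects if $f$ is $\epsilon$-far from $\mathcal C'$, in each case with probability at least $2/3$.*

Ordinary testing is the case $\mathcal C=\mathcal C'$. A lower bound for $(\mathcal C,\mathcal C')$ applies to ordinary testing of every class between the two.

**Definition 2.2** *An* OBDD *has levels $0,\dots,n$, with a single node in level 0. Each node in level $t-1$ has two edges into level $t$, one for each value of the $t$-th variable in some order. The nodes in level $n$ are* sinks*, and are labeled by bits. The value computed on an input is the label of the sink it reaches. The* width *is the largest number of nodes in a level.*

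We write $\mathcal B_w$ for the functions computable in width at most $w$ in the order $x_1,\dots,x_n$, and $\mathcal B_w^*$ for those computable in width at most $w$ in some order. Throughout, $w\ge2$.

### 2.2 Properties of OBDDs

Complementing a function or fixing some of its variables does not increase its width. Counting edges and labels gives
$$|\mathcal B_w|\le 2^w w^{2nw}\qquad\text{and}\qquad|\mathcal B^*_w|\le n!\,2^w w^{2nw}.\tag{1}$$

**Claim 2.1** *The class $\mathcal B_w$ can be tested with $O(nw\log w/\epsilon)$ queries, and $\mathcal B^*_w$ with $O((nw\log w+n\log n)/\epsilon)$ queries.*

**Proof:** For a class $\mathcal C$, query $\lceil\ln(3|\mathcal C|)/\epsilon\rceil$ random points, and accept if some member of $\mathcal C$ agrees with all the answers. Soundness follows by a union bound. ■

## 3 A Testing Algorithm for the Fixed Order Case

### 3.1 Preliminaries

Let $C$ be a sufficiently large integer constant, and let $C'$ be a constant that is sufficiently large given $C$. Set
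$$R=\left\lfloor\frac{\log W}{C'L^4}\right\rfloor,\qquad \kappa=800RL^2,\qquad\theta=2^{-CL}.$$
If $W\ge2^n$ then every function is in $\mathcal B_W$, and we may accept. If $R<2$ then $\log W=O(L^4)$, and Claim 2.1 already gives the desired bound. We therefore assume that $2\le R\le n$.

Let $\beta_0$ be the power of two with $\epsilon/(16n)<\beta_0\le\epsilon/(8n)$. The *scales* are the numbers $\beta_s=2^s\beta_0$ for $0\le s\le S$, where $\beta_S=1$. There are at most $L$ scales.

**Definition 3.1** *For prefixes $y,y'\in\{0,1\}^t$, let $d(y,y')=\Pr_z[f(yz)\ne f(y'z)]$, where $z$ is uniform in $\{0,1\}^{n-t}$. The prefix $y$ is* $\beta$-isolated *if $\Pr_{y'}[d(y,y')\le\beta]<\theta$.*

The function $d$ satisfies the triangle inequality. A $\beta$-isolated prefix is $\beta'$-isolated for all $\beta'\le\beta$, and no prefix is 1-isolated.

For each $1\le t\le n$, the algorithm selects $10n/\beta_0$ random suffixes of length $n-t$. The *type* of $y\in\{0,1\}^t$ is the vector of values $f(yz)$ over these suffixes. The selection is *accurate* if any two prefixes of the same length and type are at distance at most $\beta_0$. This holds with probability at least $1-n4^ne^{-10n}\ge0.99$.

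A *window* is an interval $(a2^h,(a+1)2^h]\subseteq(0,n]$, for integers $a,h\ge0$. There are fewer than $2n$ windows, of at most $L$ lengths, and any two are nested or disjoint.

**Definition 3.2** *Let $I=(i,j]$ be a window, let $p\in\{0,1\}^i$, and let $u$ be uniform in $\{0,1\}^{j-i}$. The $R$ most likely types of $pu$ (all of them, if there are fewer) are* common *for $(I,p)$, with ties broken in a fixed way. Let*
$$\mu(I,p)=\Pr_u[\text{the type of }pu\text{ is not common}],\qquad \varphi_\beta(I,p)=\Pr_u[pu\text{ is not }\beta\text{-isolated}].$$
*The window $I$ is* $(\alpha,\eta,\beta)$-revealing *if at least an $\alpha$ fraction of the prefixes $p$ satisfy both $\mu(I,p)\ge\eta$ and $\varphi_\beta(I,p)\le\eta/(8R)$.*

### 3.2 The Testing Algorithm

In a revealing window, a noticeable fraction of the prefixes branch into many types, and hardly any of their extensions resembles a random prefix. The algorithm searches for such a window at all scales.

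> **Test-width**
>
> 1. Select the suffixes that define the types.
> 2. For every triple of scales $(\alpha,\eta,\beta)$ with $\alpha\eta\beta\ge\epsilon R/(2nL)$, select $\lceil10nL\alpha\eta\beta/(\epsilon R)\rceil$ windows uniformly and independently. Run **Check-window** on each.
> 3. Reject if any call rejected. Otherwise accept.
>
> **Check-window**$(I=(i,j],\alpha,\eta,\beta)$
>
> 1. Form $CL/\alpha$ independent *bunches*. To form a bunch, select a uniform $p\in\{0,1\}^i$ and then $2R/\eta$ independent uniform extensions of $p$ to length $j$. Compute the types of these extensions.
> 2. Select $\lceil CLw/(R\alpha\eta)\rceil$ uniform *reference strings* in $\{0,1\}^j$.
> 3. Select $CL/\beta$ new uniform suffixes in $\{0,1\}^{n-j}$. Query every bunch string and every reference string with each of them. Two strings *match* if all their answers agree.
> 4. A bunch is *unmatched* if it contains at least $R$ types and none of its strings matches a reference string. Reject if at least $CL/8$ bunches are unmatched.

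Figure 1: Algorithm Test-width and its sub-procedure.

**Theorem 3.1** *For all $W\ge w\ge2$ and $0<\epsilon<1$ there is an $\epsilon$-tester for $(\mathcal B_w,\mathcal B_W)$ that performs $\tilde O\big(nw/(\epsilon\log^2W)+n^3/\epsilon^2\big)$ queries.*

### 3.3 Building Blocks

We begin with the sub-procedure. The constants hidden in the exponents below do not depend on $C$.

**Claim 3.1** *Fix the suffixes that define the types.*

1. *If $f\in\mathcal B_w$, then* **Check-window** *rejects with probability $2^{-\Omega(CL)}$.*
2. *If $I$ is $(\alpha,\eta,\beta)$-revealing, then it rejects with probability $1-2^{-\Omega(CL)}$.*

**Proof:** For Item 1, fix a width-$w$ OBDD for $f$, and let $\tau=\alpha\eta/64$. Call a node in level $j$ *rare* if a uniform prefix reaches it with probability less than $\tau/w$. The rare nodes have total probability at most $\tau$. Each string in a bunch is uniform. By Markov's inequality, the probability that at least $R/2$ strings of a bunch reach rare nodes is at most $4\tau/\eta=\alpha/16$. By a Chernoff bound, fewer than $CL/8$ bunches are of this kind, except with probability $e^{-CL/48}$.

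Strings of different types reach different nodes. Hence any other bunch with at least $R$ types reaches at least $R/2$ nodes that are not rare. These have total probability at least $R\tau/(2w)$. Some reference string reaches one of them, and so gives a match, except with probability $e^{-CL/128}$. Item 1 follows by a union bound over the bunches.

For Item 2, consider a bunch whose prefix satisfies the two conditions in Definition 3.2. While fewer than $R$ types have appeared, each extension has a new type with probability at least $\eta$. By Markov's inequality, $R$ types appear among the $2R/\eta$ extensions with probability at least $1/2$. The probability that some extension is not $\beta$-isolated is at most $1/4$.

Thus each bunch, with probability at least $\alpha/4$, contains $R$ types and only $\beta$-isolated strings. At least $CL/8$ bunches do so, except with probability $e^{-CL/32}$. A $\beta$-isolated string matches a given reference string with probability at most $\theta+e^{-CL}$. There are at most $C^22^{O(L)}$ such pairs, and Item 2 follows. ■

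We next show that a function far from $\mathcal B_W$ has many revealing windows. For the rest of this subsection we fix an accurate selection of suffixes.

For each $1\le t\le n$, fix a set of at most $\lceil n/\theta\rceil$ *centers* in $\{0,1\}^t$ such that, for every $\beta$, each prefix that is not $\beta$-isolated is within distance $\beta$ of a center. To see that such a set exists, take for each prefix the smallest ball around it that has probability at least $\theta$. A random set misses one of these balls with probability at most $2^ne^{-n}<1$.

**The compression process.** This process is used only in the analysis. It reads a uniform $x\in\{0,1\}^n$. Its *configuration* after step $t$ consists of a string $y_t\in\{0,1\}^t$ and a list $P_t$ of windows. The list partitions $(r,t]$, where $r$ is the last step at which the process was reset, or $0$ if there is none. Initially the string and the list are empty. Step $t$ is as follows.

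1. Let $\hat y_t=y_{t-1}x_t$, and append $(t-1,t]$ to the list. If the list now has $h$ members, the *grade* of the step is $s=\lfloor h/\kappa\rfloor$.
2. If $\hat y_t$ is not $\beta_s$-isolated, then *reset*: let $P_t$ be empty. The *key* of the step consists of $s$ and the center nearest to $\hat y_t$, with ties broken in a fixed way.
3. Otherwise *merge*. Let $I=(i,t]$ be the longest window in $(r,t]$ such that the type of $\hat y_t$ is common for $I$ and the first $i$ bits of $\hat y_t$. (The window of length one qualifies, as $R\ge2$.) Obtain $P_t$ by replacing the members that lie in $I$ with $I$ itself. The *key* consists of $P_t$, the first $i$ bits of $\hat y_t$, and the type of $\hat y_t$.
4. Draw $y_t$ afresh from the distribution of $\hat y_t$ conditioned on the key.

The configurations form a Markov chain. Step 4 preserves the distribution of the string, so by induction every $y_t$ is uniform. A step of grade $S$ is always a reset, so the list never has more than $S\kappa$ members.

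A merge changes only bits and members inside its window. This gives the following observation.

$(*)$ *If $i$ is an endpoint of the partition $P_t$, then $P_i$ is the part of $P_t$ up to $i$, and $y_i$ is a prefix of $y_t$.*

Let $\Delta=\sum_{t=1}^n d(\hat y_t,y_t)$.

**Claim 3.2** *Some function in $\mathcal B_W$ differs from $f$ on at most an $\mathbb E[\Delta]$ fraction of the inputs.*

**Proof:** Step $t$ replaces $\hat y_tx_{t+1}\cdots x_n$ by $y_tx_{t+1}\cdots x_n$. The unread bits are independent of both prefixes, so the value of $f$ changes with probability $\mathbb E[d(\hat y_t,y_t)]$. Hence $\Pr[f(x)\ne f(y_n)]\le\mathbb E[\Delta]$.

Make the draws of Step 4 in advance, independently for each step and each possible key. A run uses one draw per step, so its distribution is unchanged. Fix draws for which the error probability is at most $\mathbb E[\Delta]$. The process is now an OBDD whose nodes are the reachable configurations, with sinks labeled by $f(y_n)$.

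A reachable configuration is determined by $r$, the key of the last reset, and the members of the list, each with the index of the common type with which it was created. Indeed, by $(*)$, these data determine the keys and strings at the endpoints of the list, from left to right. The width is thus at most
$$(n+1)\,L\,\lceil n/\theta\rceil\,(2nR+1)^{S\kappa}\le2^{C'RL^4}\le W.\qquad■$$

**Claim 3.3** *Let $I=(i,j]$ be a window, and condition on any history up to step $i$. For each $u\in\{0,1\}^{j-i}$, the probability that steps $i+1,\dots,j-1$ contain no reset and $\hat y_j=y_iu$ is at most $2^{-(j-i)}$.*

**Proof:** By the Markov property it suffices to condition on the configuration $c$ after step $i$. Let $B_t$ be the event that this configuration is $c$ and that steps $i+1,\dots,t$ contain no reset.

For $i<t<j$, every window ending at $t$ lies inside $I$. So $i$ remains an endpoint of the list unless there is a reset. By $(*)$, the key of step $t$ determines whether $B_t$ holds. Step 4 therefore preserves the distribution of the string on $B_t$, and for each $y\in\{0,1\}^{t-1}$ and each bit $a$,
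$$\Pr[B_t,\ y_t=ya]=\Pr[B_t,\ \hat y_t=ya]\le\tfrac12\Pr[B_{t-1},\ y_{t-1}=y].$$
Apply this for $t=i+1,\dots,j-1$. Reading $x_j$ contributes one more factor of $1/2$. ■

An *epoch* is a maximal sequence of consecutive steps in which only the last may be a reset. In a given run, we say that a window $I=(i,j]$

- *survives* if it contains no reset and the type of $\hat y_j$ is not common for $(I,y_i)$;
- is *$s$-active* if $P_i$ has at least $s\kappa$ members.

**Claim 3.4** *An epoch that ends with a reset of grade $s+1$ contains at least $\kappa-1-2L$ surviving $s$-active windows.*

**Proof:** Before the last step of the epoch, the list has at least $(s+1)\kappa-1$ members. Discard the first $s\kappa$ of them, and let $J$ be the union of the rest. The interval $J$ is partitioned by its maximal windows, of which there are at most two of each length. The windows in $J$ that properly contain a member are the internal nodes of a binary forest with at most $2L$ roots and at least $\kappa-1$ leaves. So there are at least $\kappa-1-2L$ of them.

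Each such window $I=(i,j]$ is $s$-active by $(*)$. If the type of $\hat y_j$ had been common for $(I,y_i)$, then step $j$ would have merged a window containing $I$. Hence $I$ survives. ■

**Claim 3.5** *If $f$ is $\epsilon$-far from $\mathcal B_W$, then for some scales $\alpha,\eta,\beta$ there are at least $\epsilon R/(L\alpha\eta\beta)$ windows that are $(\alpha,\eta,\beta)$-revealing.*

**Proof:** Call a pair $(I,p)$ *$s$-good* if $\varphi_{\beta_s}(I,p)\le\mu(I,p)/(16R)$. In a run, call $I=(i,j]$ $s$-good if $(I,y_i)$ is. By Claim 3.3, given the history up to step $i$, the window survives with probability at most $\mu(I,y_i)$. Since $y_i$ is uniform, the expected number of surviving $s$-good windows is at most
$$V_s=\sum_I\mathbb E_p\big[\mu(I,p)\cdot\mathbf 1[(I,p)\text{ is }s\text{-good}]\big].$$

We first show that few other active windows survive in any epoch. Fix $s$, a window length, and an index $r<n$. Go over the windows of this length in $(r,n]$ from left to right. Let $X$ count those so far that are $s$-active, are not $s$-good, and survive. Consider
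$$M=\mathbf 1[\text{no reset has occurred after step }r]\cdot\big(1+\tfrac1{16R}\big)^X.$$
If an $s$-active window $(i,j]$ contains no reset, then step $j$ has grade at least $s$, so $\hat y_j$ is $\beta_s$-isolated. By Claim 3.3 this has probability at most $1-\varphi_{\beta_s}(I,y_i)$. An $s$-active window that is not $s$-good therefore multiplies $M$ by a factor whose conditional expectation is at most
$$1-\varphi_{\beta_s}(I,y_i)+\frac{\mu(I,y_i)}{16R}\le1.$$
Other windows do not increase $M$. Hence $M$ is a nonnegative supermartingale. By the maximal inequality, $X$ reaches $200RL$ before the next reset with probability at most $(1+\frac1{16R})^{-200RL}\le2^{-12L}$.

Take a union bound over $s$, the length and $r$. Except with probability $nL^22^{-12L}$, for every $s$, each epoch contains at most $200RL^2=\kappa/4$ surviving $s$-active windows that are not $s$-good. In that case, by Claim 3.4, each epoch that ends with a reset of grade $s+1$ contains at least $\kappa/2$ surviving $s$-good windows.

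We now bound $\Delta$. A merge contributes at most $\beta_0$, since it preserves the type. A reset of grade $s$ contributes at most $2\beta_s$, since both strings are within $\beta_s$ of the same center. Also $\Delta\le n$ always. By Claim 3.2,
$$\epsilon<\mathbb E[\Delta]\le2n\beta_0+n^2L^22^{-12L}+\sum_{s<S}4\beta_s\cdot\frac{2V_s}\kappa .$$
Each of the first two terms is at most $\epsilon/4$. Thus
$$\sum_{s<S}\beta_sV_s\ge\epsilon\kappa/16.\tag{2}$$

It remains to select the scales. Pairs with $\mu(I,p)<\beta_0$ contribute at most $2n\beta_0\le\epsilon/4$ to (2). For a scale $\eta$, let $a(I,\eta,s)$ be the fraction of prefixes $p$ for which $(I,p)$ is $s$-good and $\eta\le\mu(I,p)<2\eta$. These prefixes contribute at most $2\eta\beta_s\,a(I,\eta,s)$. All terms with $a(I,\eta,s)<\beta_0$ together contribute at most $8n\beta_0\le\epsilon$.

The other terms sum to at least $\epsilon\kappa/32$. In each of them, round $a(I,\eta,s)$ down to a scale $\alpha$. Then $I$ is $(\alpha,\eta,\beta_s)$-revealing, and the term is at most $4\alpha\eta\beta_s$. There are at most $L^3$ triples of scales, so one of them has at least $\epsilon\kappa/(128L^3\alpha\eta\beta)\ge\epsilon R/(L\alpha\eta\beta)$ revealing windows. ■

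### 3.4 Putting the Pieces Together

**Proof of Theorem 3.1:**

*Completeness.* **Test-width** makes $2^{O(L)}$ calls to **Check-window**. By Claim 3.1, if $C$ is large enough then it accepts each $f\in\mathcal B_w$ with probability at least $2/3$.

*Soundness.* Let $f$ be $\epsilon$-far from $\mathcal B_W$. With probability at least $0.99$ the selection of suffixes is accurate. Take the triple given by Claim 3.5. Since there are fewer than $2n$ windows, it satisfies $\alpha\eta\beta\ge\epsilon R/(2nL)$, so the algorithm considers it. A revealing window is selected with probability at least $1-e^{-5}$, and Claim 3.1 then gives rejection with probability at least $0.99$.

*Query complexity.* Computing a type takes $O(n^2/\epsilon)$ queries, and $1/\beta=O(n/\epsilon)$. One call therefore takes
$$\tilde O\left(\frac{w}{R\alpha\eta\beta}+\frac{Rn^2}{\epsilon\alpha\eta}\right)$$
queries. Each of the at most $L^3$ triples gives rise to $O(nL\alpha\eta\beta/(\epsilon R))$ calls. The total is $\tilde O(nw/(\epsilon R^2)+n^3/\epsilon^2)$, and $R=\Omega(\log W/L^4)$. ■

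## 4 Lower Bounds

Both lower bounds use the same pair of random diagrams, which we describe first. Below, $w_0$ is a sufficiently large absolute constant.

### 4.1 Two Random Diagrams

**Definition 4.1** *A* source *is a distribution on $\mathbb N\cup\{\star\}$. The* pattern *of $m$ independent samples from a source is the partition of $\{1,\dots,m\}$ in which two indices are together when they received the same value in $\mathbb N$. Each sample equal to $\star$ forms a part by itself.*

For a random source, the source is drawn once and all samples are taken from it.

**Claim 4.1** *Let $N,K$ be positive integers and let $0<\gamma\le1/100$ satisfy $\gamma^2N\ge K^3$. Let $m=\lfloor\gamma N/(24K)\rfloor$. There are random sources $D^+$ and $D^-$ such that:*

1. *$D^+$ is always supported on at most $2N$ elements of $\mathbb N$.*
2. *Always $D^-(\star)\ge1-8\gamma$.*
3. *The patterns of $m$ samples from $D^+$ and from $D^-$ have statistical distance at most $6N2^{-K}$.*

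**Proof:** Let $\xi_0=1$, and let $\xi_j=j^2/\gamma$ for $1\le j\le K$. Lagrange interpolation gives coefficients $c_j$ such that
$$p(0)=\sum_{j=0}^Kc_j\,p(\xi_j)\quad\text{for every polynomial $p$ of degree at most }K.\tag{3}$$
Here $c_0=\prod_{j=1}^K(1-\gamma/j^2)^{-1}\in[1,1+2\gamma]$, and for $j\ge1$,
$$|c_j|=\frac{\gamma}{j^2-\gamma}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac{2\gamma}{j^2-\gamma}.$$
In particular, $\sum_{j\ge1}|c_j|\le4\gamma$.

Independently for each $j$, create a Poisson number of elements of $\mathbb N$, with mean $N|c_j|/\xi_j$, and give each of them weight $\xi_j$. The source $D^+$ consists of the elements with $c_j>0$. The source $D^-$ consists of those with $c_j<0$, together with $\star$, which has weight $N$. Probabilities are proportional to weights. If $D^+$ has no elements, we let it be a point mass.

The number of elements of $D^+$ is Poisson with mean at most $1.1N$. It exceeds $2N$ with probability at most $e^{-N/4}\le e^{-K}$. Let $X$ be the total weight of the elements of $D^-$ other than $\star$. Its mean is at most $4\gamma N$, and each weight is at most $\xi_K$. Therefore $\mathbb E[e^{X/\xi_K}]\le\exp(4(e-1)\gamma N/\xi_K)$, and
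$$\Pr[X>8\gamma N]\le\exp(-\gamma^2N/K^2)\le e^{-K}.$$
We shall correct these two exceptional events at the end.

Let $\tau=\gamma/(12K)$. Consider first an experiment in which an element of weight $\xi$, including $\star$, is sampled a Poisson number of times with mean $\tau\xi$. Let $F_a$ be the number of parts of size $a$ in the resulting pattern. For either source, $F_1,F_2,\dots$ are independent Poisson variables. The two means of $F_a$ differ by
$$\frac{N\tau^a}{a!}\Big(\sum_jc_j\xi_j^{a-1}e^{-\tau\xi_j}-\mathbf 1[a=1]\Big).$$
Expand the exponential. By (3), all terms of degree at most $K$ in $\xi_j$ cancel. The sum over $a$ of the absolute differences is thus at most
$$N\sum_j\frac{|c_j|}{\xi_j}\sum_{u\ge K+2}\frac{(2\tau\xi_j)^u}{u!}\le N2^{-K}.$$
Here we used $\sum_j|c_j|\le2$, $2\tau\xi_j\le K/6$ and $u!\ge(u/e)^u$. This sum bounds the statistical distance between the two sequences $(F_a)$.

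For $D^-$, the number of samples is less than $m\le\tau N/2$ with probability at most $e^{-\tau N/8}\le e^{-K}$. For $D^+$, this probability is therefore at most $e^{-K}+N2^{-K}$. Otherwise, ordering the samples at random and keeping the first $m$ produces, from $(F_a)$ alone, the pattern of $m$ independent samples. So the two patterns have distance at most $2N2^{-K}+2e^{-K}$.

Finally, in the two exceptional events, replace $D^+$ by a point mass in $\mathbb N$ and $D^-$ by the point mass on $\star$. This ensures Items 1 and 2, and adds at most $2e^{-K}$ to the distance. ■

Let $N=2^\ell$, $r\ge1$, $k=\ell+r$ and $\gamma=1/(3200r)$. Let $K$ satisfy $\gamma^2N\ge K^3$, and let $m$ be as in Claim 4.1.

**Definition 4.2** *A* cascade *is a random OBDD on $k$ variables. It reads the first $\ell$ variables by a complete binary tree. The other variables are read in $r$* stages*, each with its own source. Every edge in a stage chooses its head independently, as follows.*

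- *With probability $1/8$ the edge is* flagged*. Otherwise it takes a sample from the source.*
- *An edge that is flagged or draws $\star$ is* private*. It leads to a new node that no other edge enters.*
- *Edges of the stage that draw the same element of $\mathbb N$ lead to a common node.*

*The sinks get independent uniform labels. The cascade is* positive *if its sources are independent copies of $D^+$, and* negative *if they are independent copies of $D^-$.*

An input is *private* if all its $r$ stage edges are private. In that case no other input reaches its sink.

**Claim 4.2** *A positive cascade has width at most $4N$, except with probability $re^{-N/3}$. In a negative cascade, each input is private with probability at least $399/400$.*

**Proof:** A level with at most $4N$ nodes has at most $8N$ outgoing edges. At most $2N$ of them are flagged, except with probability $e^{-N/3}$. In a positive cascade the others lead to at most $2N$ nodes, and the first statement follows by induction. In a negative cascade, an input fails to be private with probability at most $8\gamma r=1/400$. ■

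By Markov's inequality, in any fixed collection of negative cascades, at least $3/4$ of all the inputs are private with probability at least $0.99$. We combine this with the following consequence of Hoeffding's inequality.

**Claim 4.3** *Suppose that at least $3T/4$ of the coordinates of a random vector in $\{0,1\}^T$, in fixed positions, are independent uniform bits. The probability that the vector differs from a given vector in at most $T/4$ coordinates is at most $e^{-T/24}$.*

We shall also use the fact that a cascade can be generated as it is explored. To generate up to $m$ adaptively chosen edges of a stage, it suffices to toss their flags and to hold the pattern of $m$ samples from its source. The pattern tells whether the next unflagged edge shares its head with an earlier edge, and with which one.

### 4.2 A Lower Bound for Testing the Width

**Theorem 4.1** *Let $0<\epsilon\le1/64$, $w\ge\max\{w_0,L^5\}$ and $n\ge2L$. Every $\epsilon$-tester for $(\mathcal B_w,\mathcal B_w^*)$ performs $\Omega(nw/(\epsilon L^5))$ queries.*

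Let $N$ be the largest power of two that is at most $w/10$. Set
$$r=\lceil\log(10^4L^2)\rceil,\qquad K=3L,\qquad G=\lfloor n/(2L)\rfloor,\qquad M=\lfloor m/2^r\rfloor.$$
Let $\delta$ be the power of two with $16\epsilon/G\le\delta<32\epsilon/G$. Since $L\ge\log w_0$ is large and $w\ge L^5$, we have $\gamma^2N\ge K^3$ and $r\le L$. We also have $M=\Theta(w/(L^3\log L))$, and so $M\ge2L$.

We use $G$ consecutive blocks of variables, and ignore any variables that remain. A block consists of an *address* $a$ of $\ell$ bits, a *password* $v$ of $\log(1/\delta)$ bits, and a string $z$ of $r$ bits. Its length is at most $2L$. For each block $j$, choose independently a cascade $h_j$, and a uniform password $\pi_j(a)$ for every address $a$. Define
$$f=\bigoplus_{j=1}^G\ \mathbf 1[v_j=\pi_j(a_j)]\cdot h_j(a_j,z_j).$$
In the distribution $\mathcal F^+$ all cascades are positive, and in $\mathcal F^-$ all are negative.

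**Claim 4.4** *With probability at least $0.99$, a function drawn from $\mathcal F^+$ is in $\mathcal B_w$. With probability at least $0.98$, a function drawn from $\mathcal F^-$ is $\epsilon$-far from $\mathcal B^*_w$.*

**Proof:** In $\mathcal F^+$ all cascades have width at most $4N$, except with probability $Gre^{-N/3}\le0.01$. A password is checked bit by bit while the address is retained, with one more node for failure. Retaining the exclusive-or of the earlier blocks doubles the width, giving at most $2(4N+1)\le w$.

For $\mathcal F^-$, fix everything except the sink labels. The *cell* $(j,a,z)$ consists of the inputs on which block $j$ equals $(a,\pi_j(a),z)$ and all other blocks have wrong passwords. There are $T=G2^k\ge125nwL$ cells, and they are disjoint. Since $G\delta\le1/2$, each has probability at least $\delta2^{-k}/2$. On the cell $(j,a,z)$, the function $f$ equals $h_j(a,z)$.

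With probability at least $0.99$, at least $3T/4$ cells correspond to private inputs, and so have independent uniform values. Suppose this holds. For each $g\in\mathcal B^*_w$, consider the vector of majority values of $g$ on the cells. By (1), $\ln|\mathcal B^*_w|\le3nwL$. By Claim 4.3, except with probability $e^{-2nwL}$, the values of $f$ differ from each of these vectors on more than $T/4$ cells. On such a cell, $f$ and $g$ differ on at least half the inputs. Their distance thus exceeds $(T/4)\cdot\delta2^{-k}/4=G\delta/16\ge\epsilon$. ■

**Claim 4.5** *An algorithm with $q\le M/(20\delta)$ queries accepts $\mathcal F^+$ and $\mathcal F^-$ with probabilities that differ by at most $0.03$.*

**Proof:** We strengthen the oracle. For each query and each block $j$, it tells whether the password is correct. If it is, the address $a$ is *opened*, and the oracle reveals all of $h_j(a,\cdot)$. This information determines the value of $f$.

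Fix a block. At most $2q\delta\le M/10$ addresses are tried more than $1/(2\delta)$ times. If an unopened address has so far been tried at most $1/(2\delta)$ times, then the next attempt opens it with conditional probability at most $2\delta$. The number of addresses opened in this way is dominated by a binomial variable with mean at most $M/10$. It exceeds $0.9M$ with probability at most $2^{-M}$. So, under either distribution, no block has more than $M$ opened addresses, except with probability $G2^{-M}\le0.01$.

Opening $M$ addresses explores at most $M2^r\le m$ edges in each stage. Hence the run, stopped just before any block exceeds $M$ opened addresses, can be generated from $Gr$ independent patterns of length $m$. The generating procedure is the same for both distributions. By Claim 4.1, the stopped runs have statistical distance at most $6GrN2^{-K}\le0.01$. ■

**Proof of Theorem 4.1:** By Claim 4.4, a tester accepts $\mathcal F^+$ and $\mathcal F^-$ with probabilities that differ by at least $0.3$. By Claim 4.5, its number of queries exceeds
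$$\frac M{20\delta}=\Omega\left(\frac{w}{L^3\log L}\cdot\frac{n}{\epsilon L}\right)=\Omega\left(\frac{nw}{\epsilon L^5}\right).\qquad■$$

### 4.3 A Lower Bound for Approximating the Width

Let $\mathcal C_W$ consist of the functions that are in $\mathcal B^*_W$ or have a circuit of size at most $W$.

**Theorem 4.2** *Let $W\ge w\ge w_0$ and $\log W\le\min\{n/3,w^{1/3}\}$. Every $\frac14$-tester for $(\mathcal B_w,\mathcal C_W)$ performs $\Omega\big(nw/(\log w\cdot\log^2W)\big)$ queries.*

Let $N=2^\ell$ again be the largest power of two that is at most $w/10$. This time set
$$k=\lceil2\log W\rceil,\quad r=k-\ell,\quad K=\lceil3\log w\rceil,\quad G=\lfloor n/k\rfloor,\quad b=\lfloor m/18\rfloor.$$
Since $r=O(w^{1/3})$, we have $\gamma^2N\ge K^3$. It follows that $m\ge72K$ and $b=\Omega(w/(k\log w))$.

A cascade defines a linear map $\Pi$ over $GF(2)$, which sends the unit vector of each input to the unit vector of its sink. This map does not depend on the labels.

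**Definition 4.3** *In the* rank game*, a player adaptively submits vectors $v_1,v_2,\dots\in GF(2)^{\{0,1\}^k}$. After submitting $v_i$, the player is told all linear relations among $\Pi v_1,\dots,\Pi v_i$. The game ends when the player stops, or when the rank of these images reaches $b$.*

A submitted vector may involve exponentially many inputs, and submissions that do not increase the rank are free.

**Claim 4.4** *The views of a player against a positive and a negative cascade have statistical distance at most $8rN2^{-K}$.*

**Proof:** Let $H_t$ be the cascade whose first $t$ stages use copies of $D^+$ and whose other stages use copies of $D^-$. It suffices to bound the distance between the views against $H_t$ and $H_{t-1}$ by $8N2^{-K}$. We give a simulator that produces either view from the pattern of $m$ samples of the source of stage $t$.

The simulator generates all stages before $t$, and the sources of the stages after $t$. Let $E$ be the set of edges of stage $t$, whose heads are not yet chosen, and let $Z=\{0,1\}^{r-t}$. Each input determines a pair $(e,z)\in E\times Z$, and its sink depends only on this pair. So each submitted vector is mapped linearly to a known vector in $GF(2)^{E\times Z}$, which determines its image under $\Pi$. Let $U$ be the span of these known vectors.

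To *expose* $e\in E$ is to generate $e$ and all missing edges reachable from it. This uses at most one sample of the pattern. Call $(e,z)$ *certified* if $e$ is exposed and flagged, and all later edges along $z$ are private. No other pair, exposed or not, reaches the sink of a certified pair. Let $U_0$ be the subspace of vectors in $U$ that vanish on all certified pairs. Every vector of $U$ whose image is zero lies in $U_0$. Consequently
$$\dim U-\dim U_0\le b.\tag{4}$$

After each submission the simulator repeats the following, as long as it is possible. It finds $u\in U_0$ that is nonzero at a pair $(e,z)$ with $e$ unexposed, and exposes $e$. When this ends, the sinks of all pairs that appear in vectors of $U_0$ are known. The simulator can then report all linear relations correctly.

We bound the number of exposures. Given the past, the chosen edge $e$ is flagged with probability $1/8$. In that case its head is new. The later stages use $D^-$, so all later edges along $z$ are private with probability at least $399/400$. Thus $(e,z)$ becomes certified with probability at least $1/9$.

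When this happens, $u$ leaves $U_0$, and the left side of (4) increases. This quantity is the rank of the projection of $U$ onto the certified pairs, so it never decreases. There are therefore at most $b\le m/18$ such successes in the whole game. By a Chernoff bound, more than $m$ exposures are needed with probability at most $e^{-m/72}\le e^{-K}$. By Claim 4.1, the two views have distance at most $6N2^{-K}+2e^{-K}\le8N2^{-K}$. ■

Now take $G$ consecutive blocks of $k$ variables. Let $f=h_1\oplus\dots\oplus h_G$, where the $h_j$ are independent cascades on these blocks. In the distribution $\mathcal G^+$, each $h_j$ is a positive cascade conditioned on having width at most $4N$. Such a function is always in $\mathcal B_w$. The distribution $\mathcal G^-_j$ is the same, except that $h_j$ is a negative cascade.

**Claim 4.5** *With probability at least $0.98$, a function drawn from $\mathcal G^-_j$ is $\frac14$-far from $\mathcal C_W$.*

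**Proof:** On $k$ variables, the class $\mathcal C_W$ has $2^{O(W\log^2W)}$ members, while $2^k\ge W^2$. By Claims 4.2 and 4.3, $h_j$ is $\frac14$-far from all of them with probability at least $0.98$. Fixing the variables outside block $j$ turns $f$ into $h_j$ or its complement. The class $\mathcal C_W$ is closed under complementation and under fixing variables. The claim follows by averaging over the fixed values. ■

**Proof of Theorem 4.2:** Let $A$ be a tester that performs $q$ queries. For an input $x$, let $\Psi(x)$ be the vector over $GF(2)$, indexed by the sinks of all $G$ cascades, that marks the $G$ sinks reached by $x$. Then $f(x)$ is the inner product of $\Psi(x)$ with the uniformly random vector of labels. Given the unlabeled cascades, an answer is therefore determined by the earlier answers if $\Psi(x)$ is spanned by the earlier vectors, and is a fresh uniform bit otherwise.

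Let $Q$ be the span of the vectors $\Psi(x)$ over all queries, and let $Q_j$ consist of the vectors in $Q$ that are supported on the sinks of block $j$. These subspaces have disjoint supports, so
$$\sum_{j=1}^G\dim Q_j\le q.\tag{5}$$

For each $j$ we construct a player for the rank game. The player regards the unknown cascade as $h_j$, draws the other cascades as in $\mathcal G^+$, and runs $A$. After queries $x^1,\dots,x^i$, it computes the space of vectors $\lambda\in GF(2)^i$ for which $\sum_a\lambda_a\Psi(x^a)$ vanishes outside block $j$. Each query increases the dimension of this space by at most one. When it does, the player extends its basis by a vector $\lambda$, and submits
$$\sum_a\lambda_a\cdot(\text{the unit vector of the $j$-th block of }x^a).$$

The relations reported in the game determine all linear relations among $\Psi(x^1),\dots,\Psi(x^i)$. So the player can answer the queries of $A$ with exactly the right distribution. Moreover, the rank in the game is the current dimension of $Q_j$. The player outputs 1 if $A$ accepts while this rank is still below $b$.

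Against a negative cascade, the player simulates $\mathcal G^-_j$. By Claim 4.5 it outputs 1 with probability at most $1/3+0.02$. Against a positive cascade conditioned on width at most $4N$, it simulates $\mathcal G^+$, and outputs 1 with probability at least $2/3-\Pr_{\mathcal G^+}[\dim Q_j\ge b]$. By Claims 4.2 and 4.4, the two output probabilities differ by at most $8rN2^{-K}+re^{-N/3}\le0.01$.

Hence $\Pr_{\mathcal G^+}[\dim Q_j\ge b]\ge0.3$ for every $j$. Taking expectations in (5) gives
$$q\ge0.3\,Gb=\Omega\left(\frac nk\cdot\frac w{k\log w}\right),$$
and $k=O(\log W)$. ■

**Corollary 4.3** *Let $0<\epsilon\le1/4$ be a constant, and let $\max\{w_0,n^4\}\le w\le W\le2^{n/3}$. The query complexity of $\epsilon$-testing $(\mathcal B_w,\mathcal B_W)$ is $\tilde\Theta(nw/\log^2W)$.*

**Proof:** Here $\log W\le n/3\le w^{1/3}$, so Theorem 4.2 gives the lower bound. Also $n^3\le w/n\le nw/\log^2W$, so Theorem 3.1 gives the upper bound. ■
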